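# The Price of a Misspecified First Stage: Minimax Regret of Instrumental Variable Treatment Regimes under a Smooth Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary instrument, direct learning estimates the Conditional Average Treatment Effect (CATE) after dividing the outcome by an estimate of the first stage $\delta$, and assigns treatment by the sign of the fit. We determine how the error in $\delta$ limits the resulting regime. We assume $p\ge2$ covariates with a density bounded above and below, bounded outcomes, overlap, a first stage bounded below by a positive constant, and a $\gamma$-smooth CATE, $\gamma>1$, that satisfies a local margin condition. The nuisance functions are known only through four working models. We find the minimax regret up to constants for all error levels of these models. For example, suppose that the outcome main effect is known, that $\delta$ is known within $\varepsilon$ in supremum norm, and that the other two working models are arbitrary. Every CATE estimator then has worst-case squared error at least of order $\varepsilon^2$, yet the minimax regret is of order
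$$n^{-2\gamma/(2\gamma+p)}+(\varepsilon/n)^{2\gamma/(3\gamma+p-1)}.$$
Clipping the fitted function inside the direct learning loss attains this rate without knowledge of $\varepsilon$. For fixed $\varepsilon>0$, every linear smoother of the modified outcome is polynomially slower.

## 1 Introduction

A treatment that helps some subjects can harm others. The Conditional Average Treatment Effect (CATE) describes this variation, and its sign gives the optimal Individualized Treatment Regime (ITR). A regime is judged by its regret, the mean outcome lost relative to the optimal one.

Without unmeasured confounding, ITR estimation is closely related to classification. Two rates are classical for $p$ covariates and margin exponent one. If the regression function is $\gamma$-smooth, plug-in rules attain $n^{-2\gamma/(2\gamma+p)}$ (Audibert and Tsybakov, 2007). If only the decision boundary is $\gamma$-smooth, the rate is $n^{-2\gamma/(3\gamma+p-1)}$ (Mammen and Tsybakov, 1999), which is slower for $\gamma>1$. Luedtke and Chambaz (2020) obtained fast rates for treatment regimes, and Bonvini et al. (2023) studied minimax estimation of CATE level sets with smooth nuisance functions. Another line of work assumes only that nuisance estimates have a given accuracy, and shows that products of their errors are unavoidable for scalar targets (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025).

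An instrumental variable (IV) allows unmeasured confounding but adds a nuisance function. This is the first stage $\delta$, the conditional effect of the IV on the treatment. Wang and Tchetgen Tchetgen (2018) identified the CATE as a ratio with denominator $\delta$, and Frauen and Feuerriegel (2022) gave multiply robust error bounds for estimating it. Zhang and Qiao (2024) turned the ratio into a weighted least squares problem. Their estimator IV-RDL1 is doubly robust provided that $\delta$ is estimated consistently, and its sign is their estimated ITR. On the other hand, Cui and Tchetgen Tchetgen (2021, Remark 1) observed that the sign of $\delta$ suffices to identify the optimal ITR, even when treatment is unrecorded. A similar invariance holds under instance-dependent label noise (Menon et al., 2016). These identification results leave open how much an accurate first stage is worth.

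We answer this question with matching upper and lower bounds. The setting is a smooth CATE with a regular zero set, $p\ge2$, and the boundedness conditions of Assumption 2 below. The first-stage error enters the minimax regret only through a term that also vanishes with the sample size. As the error grows, this term moves the rate from the first classical benchmark to the second. The two endpoint exponents are due to the authors above. To our knowledge, the intermediate rates, their optimality in the IV model and their adaptive attainment are new.

Section 2 describes the model, and Section 3 gives the minimax rate. Section 4 constructs estimators that attain it. Section 5 draws out the consequences for robustness and gives a lower bound for linear versions of direct learning. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Notations and Preliminaries

We observe $n$ independent copies of $(Y,X,A,Z)$. The treatment $A$ and the IV $Z$ take values in $\{-1,+1\}$, and $X\in\mathcal X=[0,1]^p$. Let $U$ be an unmeasured confounder and $Y(z,a)$ the potential outcomes, with $Y=Y(Z,A)$. We use the identifying conditions adopted by Zhang and Qiao (2024). Relevance and positivity are included in Assumption 2.

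**Assumption 1.** For $z,a=\pm1$:

- **a.** $Y(z,a)=Y(a)$ does not depend on $z$.
- **b.** $Y(a)\perp (Z,A)\mid X,U$, and $Z\perp U\mid X$.
- **c.** $\mathbb E[A\mid Z=1,X,U]-\mathbb E[A\mid Z=-1,X,U]$ does not depend on $U$.

The CATE is $\Delta(x)=\mathbb E[Y(1)-Y(-1)\mid X=x]$. Write $\pi_Z(z,x)=\mathrm P[Z=z\mid X=x]$, $\pi=\pi_Z(1,\cdot)$, and
$$\delta(x)=\mathrm P[A=1\mid Z=1,X=x]-\mathrm P[A=1\mid Z=-1,X=x].$$
Let $\mu_z^Y(x)$ and $\mu_z^A(x)$ be the means of $Y$ and $A$ given $Z=z,X=x$. Their averages over $z=\pm1$ are the main effects $m^Y$ and $m^A$. The identification result of Wang and Tchetgen Tchetgen (2018) gives the second of the identities
$$\mu_z^A=m^A+z\delta,\qquad \mu_z^Y=m^Y+z\delta\Delta/2. \tag{1}$$
With $\operatorname{sign}(0)=1$, the regret of a regime $d$ is
$$\operatorname{Reg}(d)=\mathbb E\big[|\Delta(X)|\,\mathbf 1\{d(X)\ne\operatorname{sign}\Delta(X)\}\big].$$

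Fix $p\ge2$, $\gamma>1$, $L\ge1$, $M\ge16$ and $0<\kappa\le1/8$. Positive constants $c,C$, including those implicit in $\asymp$ and $\lesssim$, depend only on these five numbers. Norms and volumes refer to Lebesgue measure.

Put $k=\lceil\gamma\rceil-1$. Let $\mathcal F$ consist of the functions $f$ on $\mathcal X$ with the following two properties. First, the derivatives of order $0,\dots,k$ are bounded by $L$, and those of order $k$ are $(\gamma-k)$-Hölder with constant $L$. Second,
$$\operatorname{vol}\{x\in B:|f(x)|\le s\}\le M s\,r^{p-1} \tag{2}$$
for every $s>0$ and every axis-parallel cube $B\subset\mathcal X$ of side $r$. This local margin condition holds for a suitable $M$ whenever $|f|+\|\nabla f\|$ is bounded away from zero.

**Assumption 2.** The density of $X$ lies in $[\kappa,1/\kappa]$, $|Y|\le1$, $\kappa\le\pi\le1-\kappa$, $\delta\ge\kappa$, and $\Delta\in\mathcal F$.

A first stage whose sign varies with $x$ in a known way is covered by relabeling $Z$. No smoothness is imposed on the nuisance functions.

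The analyst has working models $\tilde\pi\in[\kappa,1-\kappa]$, $\tilde\delta\in[\kappa,1]$ and $\tilde m^Y,\tilde m^A\in[-1,1]$. They are fixed measurable functions, as they would be after conditioning on an independent training sample. For $q\in[2,\infty]$ and $\varepsilon=(\varepsilon_\pi,\varepsilon_Y,\varepsilon_\delta,\varepsilon_A)\in[0,2]^4$, let $\mathcal P(\varepsilon)$ contain all distributions and working models that satisfy Assumptions 1 and 2 and
$$\|\tilde\pi-\pi\|_\infty\le\varepsilon_\pi,\quad \|\tilde m^Y-m^Y\|_\infty\le\varepsilon_Y,\quad \|\tilde\delta-\delta\|_q\le\varepsilon_\delta,\quad \|\tilde m^A-m^A\|_q\le\varepsilon_A .$$
An error level of $0$ means correct specification, and a level of $2$ imposes no restriction. This is the structure-agnostic formulation of Balakrishnan et al. (2023). Unless stated otherwise, estimators may use the data, the working models and $\varepsilon$ in any way.

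## 3 Minimax Limits with a Misspecified First Stage

The first stage can be taken from $\tilde\delta$, or learned from the treatments with a bias of order $\varepsilon_\pi\varepsilon_A$. Its effective error is therefore
$$e=\min(\varepsilon_\delta,\ \varepsilon_\pi\varepsilon_A).$$

### 3.1 Conditional Average Treatment Effect Estimation

**Proposition 1.** *For every $n$, $q$ and $\varepsilon$,*
$$\inf_{\hat f}\sup_{\mathcal P(\varepsilon)}\mathbb E\|\hat f-\Delta\|_2^2\ge c\,e^2 .$$

Thus, when the other working models $\tilde\pi$ and $\tilde m^A$ may be wrong, no CATE estimator can dispense with the consistent first stage required in Theorem 2 of Zhang and Qiao (2024). Bounding regret through CATE error would then give no consistency guarantee for the ITR either.

### 3.2 Optimal Individualized Treatment Regime Estimation

Let $\nu=q/(q-1)$, with $\nu=1$ for $q=\infty$. Define
$$t_0=n^{-\gamma/(2\gamma+p)},\qquad \psi_q(a)=\Big(\frac{a^\nu}{n}\Big)^{\gamma/\{(2+\nu)\gamma+p-1\}},$$
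$$\rho_n=t_0+\min\{\psi_q(e),\ \psi_\infty(\varepsilon_\pi)\}+\varepsilon_\pi\varepsilon_Y .$$

**Theorem 1.** *Let $p\ge2$ and $\gamma>1$. For all $n\ge1$, $q\in[2,\infty]$ and $\varepsilon\in[0,2]^4$,*
$$\inf_{\hat d}\sup_{\mathcal P(\varepsilon)}\mathbb E\operatorname{Reg}(\hat d)\asymp\rho_n^2 .$$
*In particular, for $q=\infty$ the minimax regret is of order*
$$n^{-2\gamma/(2\gamma+p)}+(e/n)^{2\gamma/(3\gamma+p-1)}+(\varepsilon_\pi\varepsilon_Y)^2 .$$

The first term is the oracle rate, and the last is the usual doubly robust product. The middle term is the price of the first stage.

Informally, it arises as follows when $q=\infty$. The outcomes reveal the product $\delta\Delta$. A change of size $t$ in $\Delta$ can be cancelled by a change in $\delta$ wherever $|\Delta|$ exceeds about $t/e$. Only a band of that width around the decision boundary remains informative. The boundary can move independently on patches of side $h=t^{1/\gamma}$, so detection requires $nt^2(t/e)h^{p-1}\gtrsim1$. Solving for $t$ gives $\psi_\infty(e)$.

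## 4 Optimal Estimators by Clipping

The preceding argument suggests fitting the magnitude of the CATE only inside a band, and fitting its sign elsewhere. Clipping the fitted function does this. Related devices are the smoothed maximum score (Horowitz, 1992) and the ramp loss in residual weighted learning (Zhou et al., 2017).

### 4.1 Clipping at a Given Resolution

For a resolution $t\in[t_0,1]$, set
$$h=t^{1/\gamma},\qquad w=w(t)=\max\Big\{t,\ \frac1{nt^2h^{p-1}}\Big\},\qquad Tf=\max\{-w,\min(f,w)\}.$$
Then $t\le w\le h$. The next lemma shows that the clipped functions have the complexity of a class in $p-1$ dimensions.

**Lemma 1.** *The set $\mathcal F$ can be partitioned into at most $\exp(Ch^{1-p})$ classes with the following property. If $f$ and $g$ are in the same class, then at every $x$ either $|f(x)-g(x)|\le t/4$, or $f(x)$ and $g(x)$ have the same sign and both exceed $h$ in absolute value.*

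Let $\mathcal N_t$ contain one member of each class, and let $f^t\in\mathcal N_t$ represent $f$. With $W=1/\{2\tilde\pi_Z(Z,X)\}$, define
$$V=2WZ\{Y-\tilde m^Y(X)\},\qquad S^{(1)}=W\tilde\delta(X),\qquad S^{(2)}=WZ\{A-\tilde m^A(X)\}.$$
For a choice $j\in\{1,2\}$, let $\hat f_t$ minimize over $\mathcal N_t$ the loss
$$\mathcal L_t(f)=\frac1n\sum_{i=1}^n\Big[\tfrac12S_i^{(j)}\{Tf(X_i)\}^2-V_i\,Tf(X_i)\Big].$$
When $j=1$, this is equivalent to minimizing
$$\sum_{i=1}^n\frac{\tilde\delta(X_i)}{\tilde\pi_Z(Z_i,X_i)}\big\{O_i-Tf(X_i)\big\}^2,\qquad O_i=\frac{2Z_i\{Y_i-\tilde m^Y(X_i)\}}{\tilde\delta(X_i)} .$$
Here $O_i$ is the modified outcome of IV-RDL1. The loss differs from that of IV-RDL1 by the clipping and by the factor $\tilde\delta$ in the weight. The two choices of $j$ have the rates
$$\rho_n^{(1)}=t_0+\min\{\psi_q(\varepsilon_\delta),\psi_\infty(1)\}+\varepsilon_\pi\varepsilon_Y,$$
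$$\rho_n^{(2)}=t_0+\min\{\psi_q(\varepsilon_\pi\varepsilon_A),\psi_\infty(\varepsilon_\pi)\}+\varepsilon_\pi\varepsilon_Y .$$

**Theorem 2.** *If $\min(\rho_n^{(j)},1)\le t\le1$, then*
$$\sup_{\mathcal P(\varepsilon)}\mathbb E\operatorname{Reg}(\operatorname{sign}\hat f_t)\le Ct^2.$$

Since $\min_j\rho_n^{(j)}\le\rho_n$, this gives the upper bound in Theorem 1.

### 4.2 Clipping with Unknown Error Levels

The resolution can be chosen by the principle of Lepski (1990). Let $\mathcal T$ be the set of powers of $1/2$ in $[t_0,1]$, and put
$$G_t(f)=\mathcal L_t(f^t)-\mathcal L_t(\hat f_t).$$
For a constant $K_0>0$, let $\hat t$ be the smallest $t\in\mathcal T$ for which some $f\in\mathcal F$ satisfies
$$G_s(f)\le K_0\,s^2w(s)\quad\text{for all }s\in\mathcal T\text{ with }s\ge t .$$
The value $t=1$ always qualifies. Let $\hat f$ be such a function for $\hat t$. The conditions depend on $f$ only through finitely many classes, so $\hat f$ can be chosen from a fixed finite list.

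**Theorem 3.** *There is a $K_0$, depending only on $(p,\gamma,L,M,\kappa)$, such that for each $j$, simultaneously for all $q$ and $\varepsilon$,*
$$\sup_{\mathcal P(\varepsilon)}\mathbb E\operatorname{Reg}(\operatorname{sign}\hat f)\le C\big(\rho_n^{(j)}\big)^2 .$$

No logarithmic factor is lost. The analyst must still choose $j$, that is, whether to rely on $\tilde\delta$ or on the observed treatments.

## 5 Robustness Properties

Consider first the outcome scenario of IV-RDL1, with $\varepsilon_Y=0$ and $\varepsilon_\pi=\varepsilon_A=2$. Then $e=\varepsilon_\delta$, and the estimator of Theorem 3 with $j=1$ is minimax rate optimal. Theorem 1 has two consequences here.

First, the oracle regret $t_0^2$ is attainable if and only if
$$\varepsilon_\delta\lesssim n^{-(\gamma-1+1/q)/(2\gamma+p)} .$$
By Proposition 1, estimating the CATE with squared error $t_0^2$ requires the stronger condition $\varepsilon_\delta\lesssim n^{-\gamma/(2\gamma+p)}$.

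Second, with no first-stage model the minimax regret is of order $n^{-2\gamma/(3\gamma+p-1)}$. It stays at this order whenever $\varepsilon_\delta\ge\psi_\infty(1)^{1/q}$. A first stage that converges slowly in $L_2$ therefore gives no improvement in rate.

In the propensity scenario, $\varepsilon_\pi=0$, the choice $j=2$ attains the oracle rate whatever the other working models are. This choice uses the treatments, and the next result measures their value.

**Theorem 4.** *Let $\varepsilon_\pi=0$. Among regimes that do not use $A_1,\dots,A_n$, the minimax regret over $\mathcal P(\varepsilon)$ is of order*
$$t_0^2+\min\{\psi_q(\varepsilon_\delta),\psi_\infty(1)\}^2 .$$

In a randomized trial with no external information on compliance, failing to record adherence thus raises the minimax regret from $n^{-2\gamma/(2\gamma+p)}$ to $n^{-2\gamma/(3\gamma+p-1)}$.

Finally, one may ask whether retuning the original least squares fit would achieve the same rates as clipping. Call a regime *linear* if $\hat d(x)=\operatorname{sign}\sum_i l_i(x)O_i$, where the weights $l_i(x)$ depend only on $x$, the covariates, the instruments, the working models and $\varepsilon$. This includes IV-RDL1 fitted by a linear model, a series or kernel ridge regression, with any tuning based on those inputs.

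**Theorem 5.** *Let $n^{-1/2}\le\varepsilon_\delta\le1$. For any $q$ and any values of the other error levels, every linear regime satisfies*
$$\sup_{\mathcal P(\varepsilon)}\mathbb E\operatorname{Reg}(\hat d)\ge c\,(\varepsilon_\delta^{\,p}/n)^{2/(p+2)} .$$
*The bound holds even if the supremum is restricted to affine $\Delta$.*

Take $q=\infty$ and $\varepsilon_\delta=n^{-a}$ in the outcome scenario. This bound is polynomially larger than the minimax regret for every $0\le a<(\gamma-1)/(2\gamma+p)$, which is the entire range where the oracle rate is unattainable. Table 1 gives an example.

**Table 1.** Worst-case orders in the outcome scenario, for $p=5$, $\gamma=3$ and $q=\infty$.

| $\varepsilon_\delta$ | CATE squared error, lower bound | Linear regimes, lower bound | Minimax regret |
|---|---|---|---|
| $1$ | $1$ | $n^{-2/7}$ | $n^{-6/13}$ |
| $n^{-1/11}$ | $n^{-2/11}$ | $n^{-32/77}$ | $n^{-72/143}$ |
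| $n^{-2/11}$ | $n^{-4/11}$ | $n^{-6/11}$ | $n^{-6/11}$ |

## 6 Conclusions

Under Assumptions 1 and 2, we determined how far the first-stage requirement of IV direct learning can be relaxed for treatment decisions. An effective first-stage error that prevents consistent CATE estimation only slows the convergence of the regret. A clipped least squares loss attains the best possible rate.

The estimators search a large finite set and use the constants of the class, so they establish what is statistically attainable rather than provide an efficient algorithm. We have not treated $p=1$, other margin conditions, or errors in $\tilde\pi$ and $\tilde m^Y$ measured in weaker norms. A first stage that approaches zero is also outside our model.

## Appendix A. Proofs

In all lower bounds, $X$ is uniform, $v(x)=x_1-1/2$, and the working models are
$$\tilde\pi=1/2,\qquad\tilde\delta=1/4,\qquad\tilde m^Y=\tilde m^A=0 .$$
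We first check that the distributions we use arise from valid IV models.

**Lemma 2.** *Let measurable functions satisfy $|\pi-1/2|\le1/4$, $|\delta-1/4|\le1/8$, $|\Delta|\le1/4$ and $|m^Y|,|m^A|\le1/8$. Some distribution satisfying Assumption 1 has this CATE and these nuisance functions, with $Y\in\{-1,1\}$ and*
$$\mathrm P[z,a,y\mid x]=\pi_Z(z,x)\{1+a\mu_z^A(x)+y\mu_z^Y(x)\}/4 . \tag{3}$$

*Proof.* Let $U$ be a uniform sign independent of $(X,Z)$. Generate signs $A$ and $Y(a)$, with the potential outcomes independent of $(Z,A)$ given $(X,U)$, so that
$$\mathbb E[A\mid X,Z,U]=m^A+Z\delta+U/2,$$
$$\mathbb E[Y(a)\mid X,U]=a\Delta/2-\Delta U+(2m^Y-\Delta m^A)aU .$$
Both expressions lie in $[-1,1]$. Assumption 1 holds, and the CATE is $\Delta$. Since $\mathbb E[AU\mid X,Z]=1/2$, substitution gives (1) and $\mathbb E[AY\mid X,Z]=0$. These moments determine (3). ∎

Call a triple of functions $(\Delta,\delta,\Gamma)$ *admissible* if $\Delta\in\mathcal F$, $|\Delta|,|\Gamma|\le1/4$, and
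$$\|\delta-\tfrac14\|_\infty\le\frac{\varepsilon_\pi}{32},\qquad \|\delta-\tfrac14\|_q\le\frac e4,\qquad \|4\delta\Delta-\Gamma\|_\infty\le\frac{\varepsilon_\pi\varepsilon_Y}8 .$$
Let $Q_\Gamma$ have uniform $X$ and conditional probabilities
$$Q_\Gamma[z,a,y\mid x]=\{1+az/4+yz\Gamma(x)/8\}/8 .$$
The next lemma mixes over fine cells, as in Robins and Ritov (1997) and Balakrishnan et al. (2023).

**Lemma 3.** *Let $(\Delta,\delta,\Gamma)$ be admissible, and let the loss be regret or a bounded integrated squared error. The worst-case risk of any procedure over $\mathcal P(\varepsilon)$ is at least its expected loss against $\Delta$ when the sample is drawn from $Q_\Gamma$.*

*Proof.* Split $\mathcal X$ into $N$ cells of equal volume. Let $\sigma(x)$ be constant on each cell, with independent uniform signs. Put $\lambda=\varepsilon_\pi/4$ and, with $0/0=0$,
$$\pi=\frac{1+\lambda\sigma}2,\qquad m^A=\sigma\,\frac{1/4-\delta}{\lambda},\qquad m^Y=\sigma\,\frac{\Gamma/4-\delta\Delta}{2\lambda}.$$
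Then $|\pi-1/2|=\varepsilon_\pi/8$, $|m^A|\le1/8$, $\|m^A\|_q\le\varepsilon_A$ and $|m^Y|\le\varepsilon_Y/16$. For every $\sigma$, Lemma 2 therefore gives a member of $\mathcal P(\varepsilon)$ with CATE $\Delta$.

Averaging (3) over $\sigma(x)$ gives exactly $Q_\Gamma[z,a,y\mid x]$. When $X_1,\dots,X_n$ occupy distinct cells, their signs are independent. Hence the mixture distribution of the sample is within $n^2/N$ of $Q_\Gamma^n$ in total variation. The worst-case risk is at least the mixture risk, and we let $N\to\infty$. ∎

**Proof of Proposition 1.** Truncating an estimator to $[-1,1]$ cannot increase its error against the CATEs used here, so we may take the loss to be bounded. Put $a=e/16$, so that $a\le\varepsilon_\pi/8$. The triples
$$\Big(\frac v4,\ \frac14,\ \frac v4\Big)\quad\text{and}\quad\Big(\frac{(1+a)v}4,\ \frac1{4(1+a)},\ \frac v4\Big)$$
are admissible and share the same $\Gamma$. Their CATEs have squared $L_2$ distance $a^2/192$. The average of the two squared errors of any estimate is at least one quarter of this. Apply Lemma 3. ∎

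**Proof of Theorem 1.** The upper bound follows from Theorem 2, proved below. The formula for $q=\infty$ follows from $e\le2\varepsilon_\pi$. For the lower bound we use Assouad's method.

*The CATEs.* Let $1/h$ be a positive integer, and in this proof put $t=c_0h^\gamma$. Tile the slab $\{|v|\le h/2\}$ by $J=h^{1-p}$ cubes with centers $x^{(1)},\dots,x^{(J)}$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that is supported in $(-1/2,1/2)^p$ and equals one on $[-1/4,1/4]^p$. For $\theta\in\{-1,1\}^J$, set
$$\xi_\theta(x)=t\sum_{i=1}^J\theta_i\,\chi\Big(\frac{x-x^{(i)}}h\Big),\qquad \Delta_\theta=\frac{v+\xi_\theta}4 .$$
For a small constant $c_0$, we have $t\le h/2$, $|\Delta_\theta|\le1/4$ and $\partial_1\Delta_\theta\ge1/8$, and the Hölder conditions hold with $L=1$. Integration along the first coordinate gives (2) with $M=16$. Thus $\Delta_\theta\in\mathcal F$.

*Hiding the perturbation.* With $1/0=\infty$, put
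$$w=\min\big[h,\ \max\{16t/\varepsilon_\pi,\ (4t/e)^\nu\}\big]\ge2t,$$
and define
$$(\delta_\theta,\Gamma_\theta)=\begin{cases}\big(\tfrac14,\ \Delta_\theta\big),&|v|\le w,\\[4pt] \Big(\dfrac{v}{4(v+\xi_\theta)},\ \dfrac v4\Big),&|v|>w.\end{cases} \tag{4}$$
Then $4\delta_\theta\Delta_\theta=\Gamma_\theta$. If $w=h$, then $\delta_\theta\equiv1/4$. In all cases $|\delta_\theta-1/4|\le\mathbf 1\{|v|>w\}\,t/(2|v|)$, so
$$\|\delta_\theta-\tfrac14\|_\infty\le\frac t{2w},\qquad\|\delta_\theta-\tfrac14\|_q\le t\,w^{-1/\nu}. \tag{5}$$
Each triple $(\Delta_\theta,\delta_\theta,\Gamma_\theta)$ is therefore admissible.

If $\theta$ and $\theta'$ differ in one coordinate, then $\Gamma_\theta$ and $\Gamma_{\theta'}$ differ by at most $t/2$, on a set of volume at most $2wh^{p-1}$. All conditional probabilities under $Q_\Gamma$ are at least $1/16$. Bounding the Kullback–Leibler divergence of one observation by its chi-squared divergence gives
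$$\operatorname{KL}(Q_{\Gamma_\theta}^n,Q_{\Gamma_{\theta'}}^n)\le nt^2wh^{p-1}. \tag{6}$$
The right side is at most one if $nt^2h^p\le1$. It is also at most one if both
$$16nt^3h^{p-1}\le\varepsilon_\pi\quad\text{and}\quad16nt^{2+\nu}h^{p-1}\le e^\nu .$$
One of these alternatives holds whenever $t\le c\max[t_0,\min\{\psi_q(e),\psi_\infty(\varepsilon_\pi)\}]$.

If $t\le\varepsilon_\pi\varepsilon_Y/2$, we can instead use the admissible triples $(\Delta_\theta,1/4,v/4)$, for which all divergences vanish. Consequently, for some $c_1>0$ and every $t\le c_1\rho_n$, there are admissible triples whose neighboring divergences are at most one. Take the smallest integer $1/h$ with $t\le c_1\rho_n$. Since $\rho_n$ is bounded, $t\ge c\rho_n$.

*The regret.* Consider the points with $|v|\le t/2$ whose other coordinates are within $h/4$ of those of $x^{(i)}$. They have volume $t(h/2)^{p-1}$. At these points $\operatorname{sign}\Delta_\theta=\theta_i$ and $|\Delta_\theta|\ge t/8$. By Pinsker's inequality, the probability that $\hat d(x)\ne\theta_i$, averaged over $\theta$, is at least $(1-2^{-1/2})/2>1/8$. Lemma 3 now bounds the worst-case regret below by
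$$J\cdot t(h/2)^{p-1}\cdot\frac t8\cdot\frac18=\frac{t^2}{2^{p+5}}\ge c\rho_n^2 .\qquad∎$$

**Proof of Lemma 1.** We encode derivatives as in Kolmogorov and Tikhomirov (1959), but only near the zero set. Consider closed dyadic cubes of side $2^{-i}$, for $0\le i\le I$, where $2^{-I}\asymp h$ is specified below. Call a cube *active* if $|f|\le h$ somewhere on it.

Since $f$ is Lipschitz, $|f|\le C2^{-i}$ throughout an active cube of level $i$. By (2) with $B=\mathcal X$, there are at most $C2^{i(p-1)}$ such cubes. As $p\ge2$, the total over all levels is at most $Ch^{1-p}$.

Proceed level by level through $\mathcal X$ and the children of active cubes. For each cube, record whether it is active and, if it is not, the constant sign of $f$ on it. Also record the integers $\lfloor2^{i(\gamma-|\alpha|)}\partial^\alpha f\rfloor$ at its center, for all $|\alpha|\le k$.

The entry for $\mathcal X$ has at most $C$ possible values. By Taylor's theorem, a parent's entry determines $\partial^\alpha f$ at a child's center within $C2^{-i(\gamma-|\alpha|)}$. Each later entry thus has at most $C$ possible values given the earlier ones. There are at most $\exp(Ch^{1-p})$ records in total.

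Two functions with the same record differ by at most $C2^{-I\gamma}$ on active cubes of level $I$. Choose the smallest $I$ that makes this at most $t/4$. Every other point lies in a recorded inactive cube, where the functions have the same sign and exceed $h$ in absolute value. ∎

For the upper bounds, we measure the error of $f$ by
$$D(f)=\int_{\mathcal X}\Big\{\tfrac12(Tf-T\Delta)^2+(|\Delta|-w)_+\,|Tf-T\Delta|\Big\}\,dx .$$
The following comparison with regret uses the smoothness of both functions.

**Lemma 4.** *For $f,\Delta\in\mathcal F$, let $E_f=\{x:f(x)\operatorname{sign}\Delta(x)\le\min(|\Delta(x)|,w)/2\}$. Then*
$$\int_{E_f}|\Delta|\le C\{D(f)/w+w^{2\gamma}\}.$$

*Proof.* Partition $\mathcal X$ into cubes of side $r\asymp w$, small enough that $f$ and $\Delta$ each vary by at most $w/8$ on a cube. Let $B$ be a cube containing some $x_0\in E_f$.

First suppose that $|f(x_0)|$ and $|\Delta(x_0)|$ are both at most $3w/4$. Then neither function is clipped on $B$. Put $a=\sup_B|f-\Delta|$. On $E_f\cap B$ we have $|\Delta|\le2a$, so (2) gives
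$$\int_{E_f\cap B}|\Delta|\le4Ma^2r^{p-1}.$$
On $B$, the difference $f-\Delta$ is within $Cr^\gamma$ of a polynomial of degree at most $k$. Equivalence of norms for such polynomials gives
$$a^2\le C\Big\{r^{-p}\int_B(f-\Delta)^2+r^{2\gamma}\Big\}.$$
These cubes lie in $\{|\Delta|\le w\}$, so by (2) there are at most $Cr^{1-p}$ of them. Together they contribute at most $C\{D(f)/w+w^{2\gamma}\}$.

For any other cube, assume by symmetry that $\Delta(x_0)\ge0$. Either $\Delta(x_0)>3w/4$ or $f(x_0)<-3w/4$. Since $f(x_0)\le T\Delta(x_0)/2$, both cases give $T\Delta(x_0)-Tf(x_0)\ge3w/8$. Hence $|Tf-T\Delta|\ge w/8$ throughout $B$, and the integrand of $D(f)$ is at least $w|\Delta|/128$ there. These cubes contribute at most $128D(f)/w$. ∎

**Lemma 5.** *Let $\beta=(p-1)/(3\gamma+p-1)$. There is a constant $K_0$ such that, for every member of $\mathcal P(\varepsilon)$ and every $t\in[\rho_n^{(j)},1]$, the following hold with probability at least $1-\exp(-n^\beta)$:*
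$$G_t(\Delta)\le K_0t^2w,\qquad \operatorname{Reg}(\operatorname{sign}f)\le C\{t^2+G_t(f)/w\}\ \text{ for all }f\in\mathcal F .$$

*Proof. Step 1: conditional means.* Put
$$\omega=\mathbb E[W\mid X]\in\Big[\frac12,\frac1{2\kappa}\Big],\qquad \zeta=\mathbb E[WZ\mid X]=\frac{\pi-\tilde\pi}{2\tilde\pi(1-\tilde\pi)} .$$
By (1),
$$\mathbb E[V\mid X]=\omega\delta\Delta+b,\qquad\mathbb E[S^{(j)}\mid X]=\omega\delta+u .$$
Here $b=2\zeta(m^Y-\tilde m^Y)$, while $u=\omega(\tilde\delta-\delta)$ for $j=1$ and $u=\zeta(m^A-\tilde m^A)$ for $j=2$. Thus $|b|\le C\varepsilon_\pi\varepsilon_Y\le Ct$. Up to constants, the pair $(\|u\|_q,\|u\|_\infty)$ is bounded by $(\varepsilon_\delta,1)$ for $j=1$ and by $(\varepsilon_\pi\varepsilon_A,\varepsilon_\pi)$ for $j=2$.

*Step 2: bias inside the band.* Let $\eta=w|u|+|b|$, so that $\eta\le C_2w$ for a constant $C_2$. Put $K=1+4C_2/\kappa$ and $H=\{|\Delta|\le Kw\}$. By (2), $\operatorname{vol}(H)\le MKw$. We claim that
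$$\int_H\eta^2\le Ct^2w . \tag{7}$$
The contribution of $b$ satisfies this bound. So does that of $w|u|$ when $w=t$. Otherwise $w=n^{-1}t^{-2-(p-1)/\gamma}$, and Hölder's inequality gives
$$w^2\int_Hu^2\le Cw\,\big(w^{1/\nu}\|u\|_q\big)^2 .$$
For this $w$, the inequality $w^{1/\nu}a\le t$ is equivalent to $t\ge\psi_q(a)$. Both statements also hold with $q$ replaced by $\infty$. Using whichever exponent attains the minimum in $\rho_n^{(j)}$ proves (7).

*Step 3: population loss.* Let $\ell_f$ be the loss of $f$ at one observation minus that of $\Delta$, and put $g=Tf-T\Delta$. Where $|\Delta|>w$, we have $g\Delta\le0$. Therefore
$$\mathbb E[\ell_f\mid X]=\omega\delta\Big\{\frac{g^2}2+(|\Delta|-w)_+|g|\Big\}+g\Big\{\frac{u(Tf+T\Delta)}2-b\Big\}.$$
The last term is at most $\eta|g|$ in absolute value. Recall that $\omega\delta\ge\kappa/2$. Outside $H$, the choice of $K$ gives $\eta|g|\le\omega\delta(|\Delta|-w)|g|/2$. Inside $H$, we have $\eta|g|\le\omega\delta g^2/4+2\eta^2/\kappa$. With (7) and the density bounds, this yields
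$$cD(f)-Ct^2w\le\mathbb E\ell_f\le CD(f)+Ct^2w .$$

*Step 4: empirical loss.* We have $|\ell_f|\le C|g(X)|\le C$, and hence $\mathbb E\ell_f^2\le CD(f)$. Put
$$\Lambda=nt^2w=\max(nt^3,h^{1-p})\ge(nt^3)^\beta(h^{1-p})^{1-\beta}=n^\beta .$$
By Lemma 1, $\log|\mathcal N_t|\le C\Lambda$. Apply Bernstein's inequality and a union bound over $\mathcal N_t$. With probability at least $1-\exp(-\Lambda)$, the sample mean of every $\ell_f$ is within $C\{\sqrt{D(f)t^2w}+t^2w\}$ of its expectation. Absorbing the square root, we get
$$cD(f)-Ct^2w\le\mathcal L_t(f)-\mathcal L_t(\Delta)\le CD(f)+Ct^2w\quad\text{for all }f\in\mathcal N_t . \tag{8}$$

By Lemma 1 and $w\le h$, the difference $T\Delta^t-T\Delta$ is bounded by $t/4$ and vanishes where $|\Delta|\ge w+t$. Condition (2) then gives $D(\Delta^t)\le Ct^2w$. The two sides of (8) now imply
$$G_t(\Delta)\le K_0t^2w,\qquad D(f^t)\le C\{G_t(f)+t^2w\}\quad\text{for all }f\in\mathcal F .$$

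*Step 5: regret.* The region $\{|\Delta|<t\}$ contributes at most $Ct^2$ to the regret. At any other point where $\operatorname{sign}f\ne\operatorname{sign}\Delta$, Lemma 1 gives $f^t\operatorname{sign}\Delta\le t/4$, so the point belongs to $E_{f^t}$. Apply Lemma 4 to $f^t$, and use $w^{2\gamma}\le h^{2\gamma}=t^2$. ∎

**Proof of Theorem 2.** Regret is at most $L$, which settles the case $\rho_n^{(j)}>1$. Otherwise $G_t(\hat f_t)=0$, and Lemma 5 bounds the expected regret by $Ct^2+L\exp(-n^\beta)$. The last term is at most $Ct_0^2\le Ct^2$. ∎

**Proof of Theorem 3.** Take $K_0$ from Lemma 5. We may again assume that $\rho_n^{(j)}\le1$. Let $t^*$ be the smallest element of $\mathcal T$ with $t^*\ge\rho_n^{(j)}$, so that $t^*\le2\rho_n^{(j)}$.

The conclusions of Lemma 5 hold at all grid points $s\ge t^*$, except with probability at most $(1+\log_2n)\exp(-n^\beta)\le Ct_0^2$. When they hold, $\Delta$ satisfies the selection conditions at $t^*$. Hence $\hat t\le t^*$ and $G_{t^*}(\hat f)\le K_0(t^*)^2w(t^*)$. Lemma 5 at $t^*$ gives $\operatorname{Reg}(\operatorname{sign}\hat f)\le C(t^*)^2$. ∎

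**Proof of Theorem 4.** The estimator with $j=1$ does not use the treatments, so Theorem 2 gives the upper bound.

For the lower bound, use $\Delta_\theta$ and (4) from the proof of Theorem 1, now with
$$w=\min\big[h,\ \max\{4t,\ (t/\varepsilon_\delta)^\nu\}\big].$$
Either $\delta_\theta\equiv1/4$, or (5) gives $\|\delta_\theta-1/4\|_\infty\le1/8$ and $\|\delta_\theta-1/4\|_q\le\varepsilon_\delta$. Lemma 2 with $\pi=1/2$ and $m^Y=m^A=0$ therefore produces members of $\mathcal P(\varepsilon)$. Under each of them, $(X,Z,Y)$ has the same distribution as under $Q_{\Gamma_\theta}$.

The bound (6) applies to these marginal distributions. It is at most one when $t\le c\max[t_0,\min\{\psi_q(\varepsilon_\delta),\psi_\infty(1)\}]$. The choice of $h$ and the final testing argument are unchanged. ∎

**Proof of Theorem 5.** Write $a=\varepsilon_\delta$. Let $r$ be the power of $1/2$ with $r\le(na^2)^{-1/(p+2)}<2r$. In this proof the dyadic cubes of each level form a partition of $\mathcal X$, and $r_B$ is the side of $B$.

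*A prior.* Independently draw a uniform coordinate $j\in\{1,\dots,p\}$, a uniform $\tau\in[0,1]$, and uniform signs $\sigma_B$. Put
$$g=\frac a8\sum_Br_B\sigma_B\mathbf 1_B,$$
where the sum is over dyadic cubes with $r_B\ge r$ at distance at least $r_B/2$ from the hyperplane $\{x_j=\tau\}$. Summing a geometric series gives $|g(x)|\le a|x_j-\tau|/2$. Apply Lemma 2 with $\pi=1/2$, $m^Y=m^A=0$, and
$$\Delta=\frac{x_j-\tau}4,\qquad\delta=\frac14\Big(1+\frac g{x_j-\tau}\Big),$$
where $0/0=0$. Since $|\delta-1/4|\le a/8$, this gives members of $\mathcal P(\varepsilon)$. Given the prior draw and all $(X_i,Z_i)$, the variables $O_i=8Z_iY_i$ are independent, with means $\{X_{ij}-\tau+g(X_i)\}/4$ and variances at least one.

*A bound on the weights.* Fix $x\in[1/4,3/4]^p$ and condition on all $(X_i,Z_i)$, which are independent of the prior draw. Write $l_i=l_i(x)$ and $l(B)=\sum_{i:X_i\in B}l_i$.

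Call $B$ *far in direction $j$* if its projection on axis $j$ is at distance at least $r_B$ from $x_j$. At each level, at most $4^p$ cubes are far in no direction. Let $\mathcal W$ be the collection of maximal far cubes of side at least $r$. These cubes are disjoint, there are at most $8^p$ of each size, and their complement has volume at most $4^pr^p$.

Let $N$ be the number of observations in that complement. By Markov's inequality, $N\le Cnr^p\le C(ar)^{-2}$ with probability at least $1/2$. The Cauchy–Schwarz inequality gives
$$l(\mathcal X)^2\le2N\sum_il_i^2+Cr^{-2}\sum_{B\in\mathcal W}r_B^2\,l(B)^2 .$$
On that event there is consequently a direction $j$ such that
$$(ar)^2\,l(\mathcal X)^2\le C\Big\{\sum_il_i^2+a^2\sum_{B\in\mathcal W_j}r_B^2\,l(B)^2\Big\}, \tag{9}$$
where $\mathcal W_j$ contains the members of $\mathcal W$ that are far in direction $j$.

*The error probability.* Take this $j$, and let $\tau=x_j-s$ with $c_3ar/2\le|s|\le c_3ar$, for a small constant $c_3\le1/4$. Take $s<0$ if $\sum_il_i(X_{ij}-x_j)\ge0$, and $s>0$ otherwise. Every cube of $\mathcal W_j$ then appears in $g$. We can write
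$$4\sum_il_iO_i=s\,l(\mathcal X)+\sum_il_i(X_{ij}-x_j)+\Xi,$$
where $\Xi$ is the sum of $\sum_il_ig(X_i)$ and the centered outcome noise. If all $l_i$ vanish, then $\hat d(x)=1$ while $\Delta(x)=s/4<0$, so the decision is wrong.

Otherwise, let $\varsigma^2>0$ be the variance of $\Xi$. Its two parts are centered and uncorrelated, so (9) gives $\varsigma\ge c\,ar\,|l(\mathcal X)|$. The first part is a Rademacher sum. Given the signs, the second is a weighted sum of independent bounded variables with variances bounded below. Hence $\mathbb E\Xi^4\le C\varsigma^4$.

Hölder's inequality gives $\mathbb E\Xi_+=\mathbb E\Xi_-\ge c\varsigma$. By the Paley–Zygmund inequality, each of the events $\{\Xi>c_4\varsigma\}$ and $\{\Xi<-c_4\varsigma\}$ has probability at least $c_4$, for a constant $c_4>0$. Choose $c_3$ so small that $|s\,l(\mathcal X)|\le c_4\varsigma$. By the choice of the sign of $s$, the decision at $x$ is wrong with probability at least $c_4$.

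These values of $(j,\tau)$ have prior probability at least $c\,ar$, and a wrong decision costs $|s|/4\ge c\,ar$. Integrating over the covariates, the instruments and $x$ shows that the prior mean regret is at least $c(ar)^2\asymp(a^p/n)^{2/(p+2)}$. ∎
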